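# The Price of Explainability for $k$-Means with Boolean and Few-Valued Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The price of explainability compares the best clustering described by a $k$-leaf tree of axis-aligned cuts with the best unrestricted $k$-clustering. Gupta, Pittu, Svensson and Yuan showed that it is $(1+o(1))\ln k$ for $k$-medians. When each feature takes at most $s$ values, a short reduction to their theorem bounds the price for $k$-means by $2(s-1)(1+H_{k-1})$.

We show that this bound is optimal, including its leading constant, whenever $\ln s=o(\sqrt{\ln k})$. In particular, the price for $k$-means on Boolean data is $(2+o(1))\ln k$, twice that for $k$-medians. In the same range of $s$, the price for the $\ell_p^p$ objective is $(1+o(1))(2(s-1))^{p-1}\ln k$ for every fixed $p\ge1$. For $s$ up to $k^{1-\varepsilon}$, the bound remains tight up to a factor depending on $p$ and $\varepsilon$.

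## 1 Introduction

Dasgupta, Frost, Moshkovitz and Rashtchian [DFMR20] call a clustering *explainable* if its clusters are the leaves of a decision tree in which each node compares one feature with a threshold. The largest factor by which this requirement can raise the optimal cost is the *price of explainability*.

For $k$-medians, Gupta, Pittu, Svensson and Yuan [GPSY23] determined this price up to lower-order terms. They proved an upper bound of $1+H_{k-1}$, where $H_n$ is the $n$th harmonic number, and a lower bound of $(1-o(1))\ln k$. For $k$-means they proved an upper bound of $O(k\ln\ln k)$, close to the lower bound $\Omega(k)$ of [GJPS21, EMN21].

The instances behind the $\Omega(k)$ bound have features with about $k$ different values. Many data sets have far fewer: their features are yes/no answers, ratings, or measurements sorted into a few bins. *What is the price for $k$-means if every feature takes at most $s$ values?*

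A natural approach is to reduce to $k$-medians. This loses three factors:

- a factor $2$ for moving the centers to values that occur in the data;
- a factor $s-1$ for passing from squared Euclidean distance to $\ell_1$ by Cauchy–Schwarz;
- a factor $1+H_{k-1}$ for building the tree.

The same steps apply to the $\ell_p^p$ objective, which is $k$-medians for $p=1$ and $k$-means for $p=2$. Write $\mathrm{PoE}_p(k,s)$ for its price on data with at most $s$ values per feature.

**Theorem 1 (Upper Bound).** *For all $p\ge1$ and $k,s\ge2$,*
$$\mathrm{PoE}_p(k,s)\le (2(s-1))^{p-1}(1+H_{k-1}).$$

There are two reasons to suspect that this is wasteful. First, the $O(k\ln\ln k)$ bound of [GPSY23] rests on the fact that a Cauchy–Schwarz loss of order $k$ cannot occur together with a logarithmic loss. Second, $\ell_1$ distance equals squared Euclidean distance on the Boolean cube, and the Boolean instance of [GPSY23] gives the same bound $(1-o(1))\ln k$ for both objectives. Our main result is that one instance can force every tree to pay all three factors in full.

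**Theorem 2 (Matching Lower Bound).** *Fix $p\ge1$, and let $s=s(k)\ge2$ satisfy $\ln s=o(\sqrt{\ln k})$. There are multisets of $k^{1+o(1)}$ points in $\{0,\dots,s-1\}^d$, with $d=k^{o(1)}$, on which every threshold tree with at most $k$ leaves costs at least*
$$(1-o(1))\,(2(s-1))^{p-1}\ln k$$
*times the optimal $k$-clustering cost, which is positive.*

Thus the price for $k$-means is $(2+o(1))(s-1)\ln k$ in this range, which includes every constant and every polylogarithmic $s$. On Boolean data, explaining $k$-means is asymptotically twice as expensive as explaining $k$-medians.

For larger $s$, a simpler construction along familiar lines shows that Theorem 1 still has the right order.

**Theorem 3 (Lower Bound for Many Values).** *For all sufficiently large $k$, all $p\ge1$ and all $2\le s\le k/\ln^8k$,*
$$\mathrm{PoE}_p(k,s)\ge \tfrac1{80}(s-1)^{p-1}\ln(k/s).$$

Hence the price for $k$-means is $\Theta(s\ln k)$ for $s\le k^{1-\varepsilon}$, with $\varepsilon>0$ fixed. We do not determine the leading constant outside the range of Theorem 2, or the order when $s=k^{1-o(1)}$. Our results do not change the bounds for unrestricted real data.

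### 1.1 Outline and Technical Overview

This overview is informal and takes $p=2$. Let $m=s-1$.

**Blocking every threshold with pairs.** The instance of [GPSY23] has one vulnerable cluster, at the origin. On a larger grid, a tree can avoid this cluster by using high thresholds. We instead use many clusters of two points each. The two points differ by one unit in one coordinate, at a random height.

A tree that tests this coordinate splits the pair with probability $1/m$, while squared distances across the grid grow like $m^2$. This gives the factor $m$. A pair costs only $1/2$ around its mean, yet splitting it can displace a whole point. This gives the factor $2$.

**The difficulty.** To block cuts throughout the tree, many pairs must stay together for a long time. To get the full $\ln k$, we make them much closer to one another than to the remaining clusters. This offers the tree two cheap repairs. It can send a displaced point to a nearby pair. It can also merge two pairs and give the leaf it has saved to a displaced point.

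**Coordinatewise maxima.** We prevent both repairs using the fact that a box contains the coordinatewise maximum of any of its points. The pairs have sparse supports, and apart from a few exceptions, any two supports share at most $t+1$ coordinates. Whenever $K$ supports share the same $t+1$ coordinates, we put a heavy point, called an *anchor*, at the maximum of the corresponding points.

The anchor is far from each of these points, but a leaf containing all $K$ of them must contain it. We deduce that almost every point either shares its leaf with an anchor or shares it with no other pair. Only one leaf is available per pair, so each split sends about one point to an anchor.

**Where $\ln k$ comes from.** The resulting ratio is about $2mKt$. A counting argument shows that it suffices to have slightly more than $e^t$ supports through a typical set of $t+1$ coordinates. There are then about $e^{Kt}$ anchors, so we can take $Kt\approx\ln k$.

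The number of pairs is $e^{\Theta(t^2)}$ and must be $k^{o(1)}$. The exceptional pairs form an $e^{-\Omega(t)}$ fraction, which must be small compared with $1/s$. These two requirements give the condition on $s$.

**Outline.** We prove Theorem 1 in §2, Theorem 2 in §3, and Theorem 3 in §4. One probabilistic lemma is proved in Appendix A.

### 1.2 Further Related Work

Makarychev and Shan [MS23] independently proved a bound of $2\ln k+2$ for $k$-medians. The change of metric in §2 comes from the embedding of [MS21] and the pseudo-distance of [GJPS21], and this route is also discussed in [GPSY23]. Theorem 1 is a routine consequence of these works. Kulkarni [Kul26] treats $\ell_p^p$ objectives and points out that a large distortion in the change of metric does not by itself imply a large price.

The closest predecessor of Theorem 2 is the hitting set construction of [GPSY23]. Like that construction, and earlier [MS21], we fix centers in place by repeating points. Our union bound over short descriptions of trees is the Occam argument from learning theory [BEHW87].

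Theorem 3 interpolates between the logarithmic lower bound of [DFMR20] and the linear ones of [GJPS21, EMN21]. Makarychev and Shan [MS22] already combine a fine grid with logarithmic depth in their lower bound for trees with extra leaves. Theorem 3 should be regarded as a variant of these constructions.

### 1.3 Preliminaries and Notation

A data set is a finite multiset $X\subseteq\mathbb R^d$. The cost of a cluster $C$ is $\min_{\mu\in\mathbb R^d}\sum_{x\in C}\|x-\mu\|_p^p$, and the cost of a clustering is the sum over its clusters. Let $\mathrm{OPT}$ be the least cost with at most $k$ clusters.

A *threshold tree* is a binary tree whose internal nodes carry tests $x_i\le\theta$. Its cost is that of the partition of $X$ by its leaves. We define $\mathrm{PoE}_p(k,s)$ as the least $\alpha$ such that every data set with at most $s$ values per coordinate, in any dimension, has a threshold tree with at most $k$ leaves and cost at most $\alpha\cdot\mathrm{OPT}$.

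*Boxes.* Throughout, $m=s-1$. In §3 and §4, a *box* is a product $B=\prod_i\{a_i,\dots,b_i\}\subseteq\{0,\dots,m\}^d$ of nonempty intervals. Coordinate $i$ is *constrained* if $(a_i,b_i)\ne(0,m)$, and *positive* if $a_i>0$. Let $P(B)$ be the set of positive coordinates. Write $x^Q$ for the vector that equals $x$ on $Q$ and is zero elsewhere. We use two immediate facts.

- **(B1)** A box is closed under coordinatewise maxima.
- **(B2)** If $x\in B$ and $Q\supseteq P(B)$, then $x^Q\in B$.

For data on this grid, we delete every test that leaves one child without grid points. This preserves the clustering and does not add leaves. Each node is then identified with a box, whose constrained coordinates are exactly those tested above it. We may also assume that all thresholds lie in $\{0,\dots,m-1\}$.

## 2 The Upper Bound via $k$-medians

We use the following form of the main theorem of [GPSY23].

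**Theorem 4 ([GPSY23, Theorem 1 and §5]).** *Given a data set $Y$ and a set $U$ of $k$ distinct centers, the Random Thresholds algorithm produces a threshold tree with exactly one center in each leaf. If $\pi(y)$ is the center in the leaf of $y$, then*
$$\mathbb E\sum_{y\in Y}\|y-\pi(y)\|_1\le(1+H_{k-1})\sum_{y\in Y}\min_{u\in U}\|y-u\|_1 .$$

Let $V_i$ be the set of values of feature $i$, and let $G=\prod_iV_i$.

**Lemma 5 (Rounding a Center).** *For every $\mu\in\mathbb R^d$ there is a random $\nu\in G$ such that $\mathbb E\|x-\nu\|_p^p\le2^{p-1}\|x-\mu\|_p^p$ for all $x\in G$.*

*Proof.* We treat each coordinate separately. If $\mu_i$ belongs to $V_i$ or lies outside its range, take the nearest value in $V_i$. Otherwise $\mu_i$ lies between consecutive values $a<b$. Put $u=\mu_i-a$ and $v=b-\mu_i$. Let $\nu_i=b$ with probability $u^p/(u^p+v^p)$, and let $\nu_i=a$ otherwise. Then
$$\mathbb E|\nu_i-a|^p=\frac{u^p(u+v)^p}{u^p+v^p}\le2^{p-1}u^p .$$
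For $x_i\le a$, Minkowski's inequality gives
$$(\mathbb E|x_i-\nu_i|^p)^{1/p}\le(a-x_i)+2^{1-1/p}u\le2^{1-1/p}(\mu_i-x_i).$$
The case $x_i\ge b$ is symmetric. ∎

*Proof of Theorem 1.* By Lemma 5, some set $U\subseteq G$ of at most $k$ centers has cost at most $2^{p-1}\mathrm{OPT}$. If $V_i=\{v_0<v_1<\cdots\}$, define $\varphi_i(v_j)=\sum_{l=1}^j(v_l-v_{l-1})^p$, and let $\varphi=(\varphi_1,\dots,\varphi_d)$. Any two values of a feature are at most $m$ gaps apart, so for $x,y\in G$,
$$\|\varphi(x)-\varphi(y)\|_1\le\|x-y\|_p^p\le m^{p-1}\|\varphi(x)-\varphi(y)\|_1 .$$
Apply Theorem 4 to $\varphi(X)$ and $\varphi(U)$. Each $\varphi_i$ is increasing, so the resulting partition is also given by a threshold tree on $X$. Its expected cost is at most $m^{p-1}(1+H_{k-1})\,2^{p-1}\mathrm{OPT}$. ∎

## 3 A Tight Lower Bound on the Price of Explainability

Fix $\eta\le1/10$ with $1/\eta$ an integer. We prove Theorem 2 with $1-5\eta-o(1)$ in place of $1-o(1)$. Letting $\eta$ tend to zero sufficiently slowly then gives the theorem. Asymptotic notation refers to $k\to\infty$, with $p$ and $\eta$ fixed.

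### 3.1 The Instance

Let
$$t=\Big\lceil\big(\ln(s\ln k)\cdot\sqrt{\ln k}\,\big)^{1/2}\Big\rceil .$$
The hypothesis on $s$ gives
$$s\ln k=e^{o(t)}\qquad\text{and}\qquad t^2=o(\ln k).$$
The other parameters are as follows.

| Parameter | Role |
|---|---|
| $\rho=t/\eta$ | typical support size |
| $g=2^{3\rho}$ | inverse density of a support |
| $d=g\rho$ | dimension |
| $\sigma=\lceil e^{(1+2\eta)t}\rceil$ | approximate number of supports through $t+1$ coordinates |
| $N=\sigma g^{t+1}$ | number of pairs |
| $K=\lfloor(1-3\eta)(\ln k)/t\rfloor$ | number of points defining an anchor |
| $D=\lceil(1+\eta)gt\rceil+1$ | cutoff on the number of tested coordinates |
| $W=\lfloor tm(eD/t)^t\rfloor$ | bound on the number of boxes in the analysis |

For large $k$ we have $D\le d$. Moreover, $K\to\infty$, both $N$ and $d^{t+1}$ are $k^{o(1)}$, and $m,K,\rho$ are all $e^{o(t)}$.

Call a quantity *negligible* if it is at most $e^{-\Omega(t)}N$. A negligible quantity is $o(N/m)$, and stays negligible when multiplied by $e^{o(t)}$. Since $(eD/t)^t\le e^{(1+\eta)t+1}g^t$, we have
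$$dW\le e^{-\eta t+o(t)}N. \tag{1}$$

**Pairs.** A *random pair* is generated by three independent choices:

1. a *base* $z\in\{0,m\}^d$, whose coordinates independently equal $m$ with probability $1/g$;
2. a uniform *mark* $i\in[d]$;
3. a uniform *level* $\ell\in\{0,\dots,m-1\}$.

Its two points are obtained from $z$ by replacing coordinate $i$ with $\ell$ and with $\ell+1$. Its *support* is $S=\{j:z_j=m\}\cup\{i\}$. Both points belong to the set $\Gamma$ of grid points with at most one coordinate outside $\{0,m\}$.

Draw $N$ independent pairs. A pair is *good* if $(1-\eta)\rho\le|S|\le2\rho$ and $S$ shares at most $t+1$ coordinates with the support of each other pair. The points of good pairs are *good points*.

**Joins.** Take $K$ distinct good pairs whose supports contain a common set of $t+1$ coordinates, and choose one point from each. The coordinatewise maximum of these $K$ points is a *join*.

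**Lemma 6 (Choice of the Pairs).** *For large $k$, the $N$ pairs can be chosen so that the following hold.*

*(a) The number of pairs that are not good is negligible.*

*(b) There are at most $k/2$ joins.*

*(c) For every family $\mathcal B$ of at most $W$ boxes, consider the properties "no box of $\mathcal B$ contains both points" and "some box of $\mathcal B$ contains at least one of the points". For each property, the fraction of the $N$ pairs having it is within $e^{-\eta t/3}$ of its probability for a random pair.*

The proof is in Appendix A. From now on we fix such pairs.

**Anchors.** Take all joins, and add points of $\{0,m\}^d$ with at least $d/2$ entries equal to $m$ until there are exactly $k-N$ distinct locations. This is possible because $N\le k/2$ and $2^{d-1}\ge k$. These locations are the *anchors*.

The data set consists of the $2N$ points of the pairs and $M=\lceil N(2m)^p\ln k\rceil$ copies of each anchor. It has $k^{1+o(1)}$ points. Using one cluster for each anchor and one for each pair shows that
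$$\mathrm{OPT}\le2^{1-p}N. \tag{2}$$

**Lemma 7 (Anchors Are Far).** *Every good point $x$ and every anchor $q$ satisfy $\|x-q\|_p^p\ge R$, where $R=(1-2\eta-o(1))K\rho m^p$.*

*Proof.* The $K$ supports defining a join are disjoint outside their $t+1$ common coordinates. Each chosen point equals $m$ on all of its support except possibly its mark. So a join has at least
$$K\big((1-\eta)\rho-t-2\big)=K\big((1-2\eta)\rho-2\big)$$
entries equal to $m$. The other anchors have at least as many, since $d/2\ge K\rho$. The point $x$ is zero in all but at most $2\rho$ of these coordinates. The claim follows because $K,\rho\to\infty$. ∎

### 3.2 Every Tree Splits Many Pairs

Fix a threshold tree $T$ with at most $k$ leaves. A *stop node* is the first node on a path from the root that has $t$ positive coordinates or $D$ constrained coordinates. Each of these two counts grows by at most one per step. A stop node is *regular* if it has $t$ positive coordinates, and *deep* otherwise.

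Some paths may end before reaching a stop node. We extend them by testing unconstrained coordinates until every path reaches one, and call the resulting tree $T'$. This tree is used only in the analysis and may have more than $k$ leaves. Its stop nodes partition the grid.

**Lemma 8 (Few Stop Nodes).** *At most $W$ stop nodes of $T'$ meet $\Gamma$.*

*Proof.* Suppose that the stop node $B$ contains $x\in\Gamma$. By (B2) it contains $x^{P(B)}$. This vector has at most $t$ nonzero entries, at most one of which differs from $m$.

List its values in the order in which coordinates are first tested on the way to $B$, and pad the list with zeros to length $D$. The list determines $B$, since it lets us follow the tree down to the first stop node. The number of possible lists is at most
$$\sum_{a=0}^t\binom Da\big(1+a(m-1)\big)\le tm\,(eD/t)^t. \qquad ∎$$

Lemma 6(c) therefore applies to these stop nodes, even though the tree may depend on the data. Call a pair *split* if its points lie in different stop nodes.

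**Lemma 9 (Split Pairs).** *At least $(1-o(1))\eta N/m$ pairs are split. The number of pairs with a point in a deep stop node is negligible.*

*Proof.* We first keep $T'$ fixed and consider a fresh random pair. By the Chernoff bound,
$$\beta:=\Pr[\mathrm{Bin}(D-1,1/g)<t]\le e^{-\eta^2t/4}.$$

Follow the base $z$ to its stop node, and let $\tau$ be the number of distinct coordinates tested. Given the past, each newly tested coordinate equals $m$ with probability $1/g$. The walk stops at the $t$th such success or after $D$ trials. By Wald's identity, $\mathbb E[\tau]/g$ is the expected number of successes, so $\mathbb E[\tau]\ge gt(1-\beta)$.

Given $z$, the mark is among the tested coordinates with probability $\tau/d$. In that case both points follow $z$ as far as the first test of the mark. This test separates them if the level equals its threshold, which has probability $1/m$. Hence
$$\Pr[\text{the pair is split}]\ge\frac{gt(1-\beta)}{dm}=\frac{\eta(1-\beta)}m .$$

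Next fix the mark and the level, and follow either point of the pair. If it reaches a deep stop node, then fewer than $t$ of the first $D-1$ tested coordinates other than the mark equal $m$. This has probability at most $\beta$. So the pair has a point in a deep stop node with probability at most $2\beta$.

Finally, apply Lemma 6(c) to the family of stop nodes meeting $\Gamma$, and to its subfamily of deep nodes. The error $e^{-\eta t/3}N$ is negligible. ∎

### 3.3 Leaves Without Anchors

Call a leaf *free* if it contains no anchor. Call it *low* if it has at most $t+1$ positive coordinates, and *high* otherwise.

If a leaf $L$ contains a point of a pair with support $S$, then $P(L)\subseteq S$. Consequently, **a high leaf containing a good point contains no point of any other pair.** A good point can therefore share a leaf with another pair only in a low leaf. The joins ensure that few good points lie in low leaves that are free.

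**Lemma 10 (Free Low Leaves).** *The number of good points in free low leaves of $T$ is negligible.*

*Proof.* Every leaf created in passing to $T'$ is a stop node, and so is low. Thus each free low leaf of $T$ is a union of free low leaves of $T'$, and it suffices to prove the claim for $T'$. By Lemma 9 we may ignore points in deep stop nodes.

Let $x$ be a good point in a free low leaf $L$, lying at or below a regular stop node $B$. Let $S$ be the support of its pair. Choose a set $Q$ with
$$P(B)\subseteq P(L)\subseteq Q\subseteq S,\qquad|Q|=t+1,$$
and call $(Q,x^Q)$ the *signature* of $x$.

The set $Q$ consists of $P(B)$ and one more coordinate, so by Lemma 8 it has at most $dW$ possible values. At most one entry of $x$ on $Q$ differs from $m$. Hence there are at most $(1+(t+1)m)\,dW$ signatures.

By (B2) we have $x^Q\in L$, so the signature determines the leaf. Suppose that points from $K$ different good pairs had the same signature. Their supports would all contain $Q$, so their maximum would be a join. By (B1) this join would lie in $L$, which is free. This is a contradiction.

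Each signature therefore belongs to fewer than $2K$ points. The total is at most $2K(1+(t+1)m)\,dW$, which is negligible by (1). ∎

### 3.4 Bounding the Cost

*Proof of Theorem 2.* We show that
$$\mathrm{cost}(T)\ge(1-5\eta-o(1))\,Nm^{p-1}\ln k. \tag{3}$$
Give each nonempty cluster of $T$ an optimal center. If some anchor is at $\ell_p$ distance at least $1/2$ from its center, its copies cost at least $M2^{-p}\ge Nm^p\ln k$, and (3) holds.

Assume then that every anchor is at distance less than $1/2$ from its center. Distinct anchors are at distance at least $1$, so the $k-N$ anchors occupy distinct leaves. Thus $T$ has at most $N$ free leaves.

Let $Z$ be the number of split pairs. A high leaf of $T$ lies inside a single stop node. It contains at most two good points, and if it contains two, they form a pair that is not split. Counting one point for each free leaf and a second for each such pair, the free high leaves contain at most
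$$N+(N-Z)$$
good points.

By Lemma 6(a), all but a negligible number of the $2N$ points of the pairs are good. By Lemma 10, negligibly many good points lie in free low leaves. So the number of good points sharing a leaf with an anchor is at least
$$2N-(2N-Z)-e^{-\Omega(t)}N\ \ge\ (1-o(1))\,\frac{\eta N}m,$$
where we used Lemma 9.

By Lemma 7, each of these points costs at least $(R^{1/p}-1/2)^p=(1-o(1))R$. Since $\eta\rho=t$,
$$\mathrm{cost}(T)\ge(1-2\eta-o(1))\,Nm^{p-1}Kt .$$
Now $Kt=(1-3\eta-o(1))\ln k$ gives (3), and comparing with (2) gives the claimed ratio.

Finally, $\mathrm{OPT}>0$. Otherwise the data would have at most $k$ distinct locations, and a tree separating them would have cost zero, contradicting (3). ∎

The factor $2^{p-1}$ comes entirely from the freedom to place centers off the grid. If all centers must lie in $\prod_iV_i$, then Lemma 5 is unnecessary and (2) becomes $\mathrm{OPT}\le N$. The price of that variant is therefore $(1+o(1))(s-1)^{p-1}\ln k$, under the same assumptions on $p$ and $s$.

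## 4 Features with Many Values

For Theorem 3 we use dense pairs and no anchors.

*Proof of Theorem 3.* Let $d=\lceil100\ln k\rceil$ and $h=\lfloor\frac12\log_2(k/s)\rfloor$. For large $k$ we have $\frac12\ln(k/s)\le h\le d/4$. The data set consists of $k$ independent random pairs as in §3.1, now with $g=2$. Thus $\mathrm{OPT}\le2^{1-p}k$.

Call a box *shallow* if it meets $\{0,m\}^d$ and has $c<h$ constrained coordinates. Its *weight* $w(B)=2^{-c}$ is the probability that it contains a random base. With probability $1-o(1)$, the following two properties hold.

1. Points of different pairs satisfy $\|x-y\|_p^p\ge\Delta:=dm^p/5$.
2. For each shallow box $B$, unconstrained coordinate $i$ and level $\ell$, at least $kw(B)/(2dm)$ pairs have their base in $B$, mark $i$ and level $\ell$.

For the first, two bases differ in fewer than $d/4$ coordinates with probability at most $e^{-d/8}\le k^{-12}$, and the marks affect at most two coordinates. For the second, the count is binomial with mean
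$$\frac{kw(B)}{dm}\ge\frac{\sqrt{k/s}}{d}=\Omega(\ln^3k).$$
There are at most $s^{2d}dm=e^{O(\ln^2k)}$ choices of $(B,i,\ell)$, so the Chernoff bound and a union bound suffice. Note that both points of every pair counted in property 2 lie in $B$.

Fix pairs with these properties, and a tree with at most $k$ leaves. Let $n_L$ be the number of pairs meeting leaf $L$, and put $E=\sum_L\max(n_L-1,0)$. In each leaf, at most one pair has a point at distance less than $\Delta^{1/p}/2$ from the center. So the tree costs at least $E\Delta2^{-p}$. We claim that $E\ge kh/(4dm)$.

Suppose first that the shallow leaves have total weight at least $1/2$. Summing property 2 over $i$ and $\ell$ shows that each of them has $n_L\ge kw(L)/4\ge2$. Hence $E\ge k/16\ge kh/(4dm)$.

Otherwise, with probability at least $1/2$, the path of a random base tests at least $h$ distinct coordinates. The shallow nodes that test an unconstrained coordinate therefore have total weight at least $h/2$. By property 2, each such node $B$ separates at least $kw(B)/(2dm)$ pairs that reach it intact. Different nodes separate different pairs, so $\sum_Ln_L\ge k+kh/(4dm)$. There are at most $k$ leaves, and the claim follows.

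The ratio of the cost to $\mathrm{OPT}$ is therefore at least
$$\frac{kh}{4dm}\cdot\frac{dm^p}{5\cdot2^p}\cdot\frac1{2^{1-p}k}=\frac{hm^{p-1}}{40}\ge\frac{m^{p-1}\ln(k/s)}{80}. \qquad ∎$$

## A Proofs from Section 3

*Proof of Lemma 6.* Let $S$ be the support of a random pair, and let $Q$ be a fixed set with $|Q|\le\rho$. According to whether the mark lies in $Q$,
$$\Pr[Q\subseteq S]\le g^{-|Q|}+\frac{|Q|}d\,g^{-|Q|+1}\le2g^{-|Q|}. \tag{4}$$

(a) By the Chernoff bound, the condition $(1-\eta)\rho\le|S|\le2\rho$ fails with probability $e^{-\Omega(t)}$. Condition on a support satisfying it. This support has at most $2^{2\rho}$ subsets of size $t+2$. By (4), the probability that another support contains one of them is at most
$$N\cdot2^{2\rho}\cdot2g^{-(t+2)}=2\sigma2^{-\rho}=e^{-\Omega(t)},$$
since $\rho\ge10t$. By Markov's inequality, (a) holds with probability at least $3/4$.

(b) By (4) and independence of the pairs, the expected number of joins is at most
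$$d^{t+1}N^K\big(2g^{-(t+1)}\big)^K2^K=d^{t+1}(4\sigma)^K\le k^{(1-3\eta)(1+2\eta)+o(1)}\le k^{1-\eta+o(1)}.$$
So (b) holds with probability $1-o(1)$.

(c) There are fewer than $s^{2d}$ boxes, and hence at most $s^{2dW}$ families of at most $W$ boxes. By Hoeffding's inequality and a union bound, (c) fails with probability at most
$$4\exp\big(2dW\ln s-2Ne^{-2\eta t/3}\big).$$
This is $o(1)$ by (1).

Thus all three statements hold together with positive probability. ∎
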